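\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Online Bin Packing with Short Notice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In average-case online bin packing, an algorithm that is told the number of items $T$ at the outset can achieve $O(\sqrt T)$ regret, whereas one that is never told suffers $\Omega(\sqrt{T\log T})$. We ask \emph{when} the algorithm has to be told. Suppose that the end of the sequence is announced only when $D$ items remain. Under both the stochastic model with an unknown distribution and the random permutation model, we show that the minimax regret is
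$$\Theta\left(\sqrt T+\frac{T\log T}{D+\sqrt{T\log T}}\right)$$
for every $D$, with universal constants. Thus a notice shorter than $\sqrt{T\log T}$ does not change the order of the regret, and a notice of order $\sqrt T\log T$ is necessary and sufficient to match an algorithm that knows $T$ from the start. The algorithm maintains a packing that can always be completed by a short run of further items. An item that finds no slot waits alone in a bin, and the configuration of that bin is chosen later. The main step of the analysis shows that the waiting items are spread evenly enough over the sizes to be absorbed at once when the notice arrives. The lower bound holds even if the distribution is known.
\end{abstract}

\section{Introduction}

In online bin packing, items with sizes in $(0,1]$ arrive one by one, and each is placed irrevocably into a bin of unit capacity. We study the two usual average-case models. In the stochastic model the sizes are i.i.d.\ from an unknown distribution. In the random permutation model an arbitrary collection of sizes arrives in uniformly random order. The \emph{regret} is the number of bins used in excess of the offline optimum.

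\cite{LL} showed that knowing the number of items $T$ brings the regret down to $O(\sqrt T)$ in both models, below the lower bound of \cite{Shor86} for an unknown horizon. Their algorithm needs this information early. Halfway through the sequence it lays out the bins for the entire second half, and, as they point out, an unexpected stop can cost linear regret. Yet a planner who does not know the length of a season may well learn that it is about to end. We therefore consider a model with \emph{notice $D$}, in which the algorithm learns $T$ only when $D$ items remain, and we determine the optimal regret for every $D$. Table \ref{tab} places the answer among earlier results.

\begin{table}[ht!]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
\toprule
 & Regret & Input & Notice\\ \hline
\cite{Shor86,Shor91} & $\Theta(\sqrt{T\log T})$ & Unif$[0,1]$ & None\\ \hline
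\cite{RT} & $O(\sqrt T\log^{3/4}T)$ & i.i.d. & None\\ \hline
\cite{DJKS} & $o(\OPT)$ & i.i.d., permutation & None\\ \hline
\cite{LL} & $O(\sqrt T)$ & i.i.d., permutation & $D=T$\\ \hline
 & $\Theta(\sqrt{T\log T})$ & & $D\le\sqrt{T\log T}$\\
This paper & $\Theta(T\log T/D)$ & i.i.d., permutation & In between\\
 & $\Theta(\sqrt T)$ & & $D\ge\sqrt T\log T$\\
\bottomrule
\end{tabular}
\caption{Regret and information about the horizon}
\label{tab}
\end{table}

\textbf{Unknown horizon.} For uniform sizes, \cite{Shor86} derived the lower bound $\Omega(\sqrt{T\log T})$ from the matching theorem of \cite{AKT}, and \cite{Shor91} attained it by pairing small items with large ones. For a general distribution, \cite{RT} obtain $O(\sqrt T\log^{3/4}T)$ with high probability by matching arrivals to slots of a model packing. More recently, \cite{ADKS} and \cite{DJKS} have given guarantees relative to $\OPT$. These can be stronger than ours when $\OPT$ is much smaller than $T$, but they do not concern the exact order of the regret in $T$.

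\textbf{Known horizon.} The algorithm of \cite{LL} solves an offline problem on the past items and uses the solution as a template for the future ones. We keep this idea and their doubling phases. We also use their rule of taking the smallest adequate vacant slot when we close a phase. The difference is that our template is released in small batches, and the discrepancy between items and slots is corrected continually.

\subsection{Our Contribution}

\begin{itemize}
\item \emph{An algorithm for every length of notice.} Theorem \ref{thm:upper} gives the upper bounds in Table \ref{tab}, with no assumption on the sizes and no prior bound on $T$. In particular, the notice needed for $O(\sqrt T)$ regret falls from $T$ to $\sqrt T\log T$.
\item \emph{A matching lower bound.} Theorem \ref{thm:lower} shows that all three regimes are tight, even if the algorithm knows the distribution and knows $T$ within a factor of two.
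\item \emph{A last call suffices.} For $O(\sqrt T)$ regret the algorithm never has to learn $T$. One signal, sent at any moment when between $\sqrt T\log T$ and $T/\log T$ items remain, is enough. If the signal never comes, the same algorithm has regret $O(\sqrt T\log T)$, and this fallback guarantee is optimal (Corollary \ref{cor:call}).
\end{itemize}

\subsection{Other Literature}

Uncertain horizons have been studied in online resource allocation by \cite{BKK}. For online conversion, \cite{Wang} consider a model with a notification before the end. These works concern competitive ratios in other problems.

Our rounding rule corrects imbalances along a binary hierarchy of intervals. This idea is not ours: it is in the spirit of \cite{Shor91}, and it is the basis of the graphical allocation strategies of \cite{BF} and \cite{Oke}. We need a version with conditional moment bounds and conditional independence between distant sizes, which we prove from scratch. The grouping of sizes follows \cite{FL} and \cite{KK}. The lower bound combines the reduction of \cite{Shor86} with the approach to the matching theorem in \cite{AST} and \cite{BL}.

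Section \ref{sec:model} presents the model and the algorithm. Section \ref{sec:round} analyzes the rounding rule and the waiting items, and Section \ref{sec:regret} deduces the regret bound. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:disc} discusses extensions.

\section{Model Setup and Algorithm}\label{sec:model}

Let $X_1,\dots,X_T\in(0,1]$ be an exchangeable sequence, which covers both of our models, and write $\X_t=\{X_1,\dots,X_t\}$. The horizon $T$ is fixed but hidden. The algorithm, which may be randomized, knows an integer $D\ge0$. It receives a notice right after packing item $T-D$; if $T\le D$, it is told $T$ at the start. With $N^\pi$ the number of bins used by an algorithm $\pi$, define
$$\Reg(\X_T)=N^\pi(\X_T)-\OPT(\X_T),\qquad R(T,D)=\sqrt T+\frac{T\log T}{D+\sqrt{T\log T}}.$$
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Addition modulo one, with values in $(0,1]$, is denoted by $\oplus$.

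A \emph{configuration} is a multiset of sizes with sum at most one; its members are called \emph{slots}. Let $\OPT_f(\X)$ be the value of the configuration LP, that is, the least total weight of configurations that provides a slot for every item of $\X$. We use the following known results.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(a)] \citep{KK} $\OPT_f(\X)\le\OPT(\X)\le\OPT_f(\X)+C\log^2(2|\X|)$.
\item[(b)] \citep[Theorem 2]{LL} There is an online algorithm that, given $n$, packs any $n$ items arriving in random order into at most $\OPT+C\sqrt n$ bins in expectation.
\item[(c)] (\citealp{CS}; see \citealp[Proposition 2]{LL}) If $\xi_1,\dots,\xi_s$ are exchangeable and sum to zero, then $\E\max_i|\xi_1+\dots+\xi_i|\lesssim(\sum_i\E\xi_i^2)^{1/2}$.
\end{enumerate}
\end{proposition}

The algorithm runs in phases. For $n$ a power of two, phase $n$ uses the \emph{sample} $\X_n$, sorted as $X^{(1)}\le\dots\le X^{(n)}$, to pack at most $n$ further items. We describe its three components in turn.

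\subsection{Uniform Labels}

Ties between sizes are broken by independent random keys, so that the relative order of the items is a uniformly random permutation.

\begin{lemma}\label{lem:sub}
Let $\X'$ be a uniformly random $n$-subset of a set $\X$ of $s$ items. Let $a_i$ be the number of its members among the $i$ smallest items of $\X$, and put $\Gamma=\max_i|a_i-in/s|$. Then $\E\Gamma\lesssim\sqrt n$ and $\OPT_f(\X')\le\frac ns\OPT_f(\X)+\Gamma$.
\end{lemma}
\begin{proof}
The first claim is Proposition \ref{prop:known}(c) for the centered membership indicators, whose squares sum to at most $n$. For the second, scale an optimal fractional packing of $\X$ by $n/s$ and add $\Gamma$ bins with one slot of size one. Above every threshold the weight of the slots is at least the number of items of $\X'$. Hence the items can be assigned fractionally to slots, in decreasing order of size.
\end{proof}

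\begin{lemma}\label{lem:label}
In phase $n$, one can attach online to each item $t$ a label $U_t\in(0,1]$, and possibly a flag, such that:
\begin{enumerate}
\item[(a)] the labels are i.i.d.\ uniform, and each item is flagged with probability $O(n^{-1/2})$;
\item[(b)] if item $t$ is not flagged and $U_t\le i/n$, then $X_t\le X^{(i)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho_t$ be the rank of $X_t$ in $\X_t$. These ranks are independent, and $\rho_t$ is uniform on $\{1,\dots,t\}$. Let $\rho_{t,i}$ be the rank of $X^{(i)}$ in $\X_{t-1}$, and draw $\zeta_t$ uniformly from $[0,1)$. Set
$$\tilde U_t=\frac{\rho_t-\zeta_t}{t},\qquad \kappa_t=\max_{1\le i\le n}\Big(\frac in-\frac{\rho_{t,i}}t\Big)\in(0,1),\qquad U_t=\tilde U_t\oplus\kappa_t,$$
and flag the item if $\tilde U_t+\kappa_t>1$.

The variable $\tilde U_t$ is uniform and independent of $(\rho_u,\zeta_u)_{u<t}$, which determine $\kappa_t$ and the earlier labels. So the labels are i.i.d.\ uniform, and the flag has probability $\E\kappa_t$. Lemma \ref{lem:sub} for $\X_n\subset\X_{t-1}$ gives $\kappa_t\le\Gamma/n+1/t$, which proves (a). Under the hypothesis of (b) we have $\tilde U_t\le\rho_{t,i}/t$. Thus $\rho_t\le\rho_{t,i}$, and $X_t\le X^{(i)}$.
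\end{proof}

The labels need not be independent of the sizes in the sample. We will therefore bound every error by a function of the labels alone. From now on, time within a phase is counted from its start, and in the analysis we extend the labels to an infinite i.i.d.\ sequence.

\subsection{The Rounding Rule}

Fix $m=2^L$ with $L\ge8$, and call $((c-1)/m,c/m]$ \emph{cell} $c$. The rounding rule maps each label $U_t$ to a cell $Y_t$. It aims to round upward while keeping the cell counts nearly equal.

A dyadic interval $I$ has \emph{level} $k$ if $|I|=2^{-k}$. For $k<L$, let $d_I(t)$ be the number of $Y_1,\dots,Y_t$ in the left half of $I$ minus the number in its right half, and put
$$\varepsilon_k=\tfrac12\max\{L^{-1/2},2^{-k/4}\}.$$
Before step $t$, define a function $z_t$ on the multiples of $1/m$, starting from $z_t(0)=z_t(1)=1$ and proceeding by levels. For $I=(a,b]$ of level $k$, let
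\begin{equation}\label{eq:z}
\bar z=\frac{z_t(a)+z_t(b)}2,\qquad Z_I(t)=\min\{1,\bar z\},\qquad z_t\Big(\frac{a+b}2\Big)=\bar z+\varepsilon_kZ_I(t)\sgn d_I(t-1),
\end{equation}
where $\sgn0=0$. Then set
$$G_t(x)=x+\frac{1-z_t(x)}m,\qquad Y_t=\min\{c:\ G_t(c/m)\ge U_t\oplus\tfrac1m\}.$$

Since $\varepsilon_k\le1/2$, induction on the level shows that $z_t>0$ and that $|z_t(b)-z_t(a)|\le1$ for every dyadic $I=(a,b]$ of level at most $L$. Writing $G_t(I)=G_t(b)-G_t(a)$, we obtain
\begin{equation}\label{eq:mass}
\big|G_t(I)-|I|\big|\le1/m .
\end{equation}
So $G_t$ defines a probability distribution on the cells, and this is the law of $Y_t$ given the earlier labels. From $z_t>0$ and \eqref{eq:z}, respectively,
\begin{gather}
U_t\le1-1/m\ \Longrightarrow\ U_t\le Y_t/m,\label{eq:up}\\
\E[d_I(t)-d_I(t-1)\mid U_1,\dots,U_{t-1}]=-\frac{2\varepsilon_k}{m}Z_I(t)\sgn d_I(t-1).\label{eq:drift}
\end{gather}

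\subsection{Leader Slots and the Algorithm}\label{sec:alg}

Let $A$ be the universal constant of Proposition \ref{prop:queue} below. In phase $n$, the \emph{round length} $B$ is the largest power of two with
\begin{equation}\label{eq:B}
3B\le\min\Big\{\max\{D,\sqrt{n\log n}\},\ \sqrt n\log n\Big\}.
\end{equation}
Put $j_*=\lceil\frac12\log_2n\rceil$. For $0\le j<j_*$, let $\theta_j=2^{-j-1}$, let $m_j$ be the largest power of two not exceeding $B\sqrt{\theta_j}/(A\log_2n)$, and set
$$h_j=B/m_j,\qquad \ell_j=\theta_jh_j.$$
We start the phases at a large enough universal power of two $n_0$. Then $m_j\ge2^8$, $m_j$ divides $n$, and
\begin{equation}\label{eq:par}
\log m_j\asymp\log n,\qquad \sum_jm_j\lesssim\frac B{\log n}\lesssim\sqrt n\lesssim\frac{n\log n}B,\qquad \sum_j2^{-j}\frac n{m_j}\lesssim\frac{n\log n}B.
\end{equation}

Let $\alpha_j$ be the fraction of the sample with size at most $2^{-j}$. A label has \emph{class} $j$ if it lies in $(\alpha_{j+1},\alpha_j]$. A pair $(j,c)$ with $j<j_*$ is a \emph{type} if
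$$\big((c-1)/m_j,\ (c+1)/m_j\big]\subset(\alpha_{j+1},\alpha_j].$$
The types of one class form a run of consecutive cells. A label has type $(j,c)$ if it lies in $((c-1)/m_j,c/m_j]$; it has at most one type. A slot of type $(j,c)$ has size $X^{(cn/m_j)}$, which exceeds $\theta_j$.

A \emph{pattern} is a configuration of typed slots in which at most one slot is marked as the \emph{leader}. Let $M\le\sum_jm_j$ be the number of types.

\begin{lemma}\label{lem:lp}
There are weights $x_P\ge0$ on at most $2M$ patterns, with $\sum_Px_P\le\frac Bn\OPT_f(\X_n)$, that provide at least $h_j$ slots of each type $(j,c)$, of which at least $\ell_j$ are leaders.
\end{lemma}
\begin{proof}
Associate with $(j,c)$ the sample items with ranks in $(cn/m_j,(c+1)n/m_j]$. These sets are disjoint, and their members are no smaller than a slot of that type. In an optimal fractional packing of $\X_n$, replace these items by the corresponding slots, delete the other items, and scale by $B/n$. This provides $h_j$ slots of each type.

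In any configuration the numbers $\theta_j$ of its slots sum to at most one. We may therefore split its weight so that each slot of class $j$ is the leader in a fraction $\theta_j$ of it. This gives a feasible solution of a linear program with $2M$ constraints, and we take a basic optimal solution.
\end{proof}

\emph{Batch} $r$ consists of $\lceil rx_P\rceil-\lceil(r-1)x_P\rceil$ empty bins of each pattern $P$. An item that finds no vacant slot \emph{waits} alone in a bin. When a bin is released, its leader slot may \emph{adopt} a waiting item that fits. This means that the pattern is assigned to the bin that already holds the item, so no item moves. Only one slot per bin can do this, because two occupied bins cannot be merged.

Algorithm \ref{alg} gives the full procedure. A \emph{token} is a real item or a dummy of size zero. \emph{Rejected} items are packed separately by Next Fit, which uses at most one bin more than twice their total size. By Lemma \ref{lem:label}(b) and \eqref{eq:up}, every item fits in the slot it receives; note that a label with a type of class $j$ is at most $1-1/m_j$.

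\begin{algorithm}[ht!]
\caption{Packing with Leader Slots}\label{alg}
\begin{algorithmic}[1]
\State Pack the first $n_0$ items in separate bins.
\For{phase $n=n_0,2n_0,4n_0,\dots$}
\State If the notice has arrived, pack all remaining items by Proposition \ref{prop:known}(b) and stop.
\State Compute the types and patterns, and release batch 1.
\State For each $j<j_*$, start a copy $Y^j$ of the rounding rule with $m_j$ cells.
\For{round $r=1,\dots,n/B-2$}
\State Release batch $r+1$. Each new leader adopts a waiting token of its own type, if any.
\For{each of the next $B$ items}
\State Feed its label to every copy. For each $j$ with $(j,Y_t^j)$ a type, create such a token.
\State If the item is unflagged, its label has a type of class $j$, and a class-$j$ token was just created, then the item is that token. Otherwise reject it. All other tokens are dummies.
\State Put each new token in a vacant slot of its type. If there is none, the token waits.
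\EndFor
\State If the notice has arrived, leave the loop over rounds.
\EndFor
\State Release one more batch.\Comment{closing stage}
\State In each class $j$, scan the types $(j,c)$ by increasing $c$. Each new leader of type $(j,c)$ adopts a waiting token of some type $(j,c')$ with $c'\le c$, if any.
\For{each of the next $2B$ items}
\State If it is unflagged and its label has type $(j,c)$, put it in a vacant slot of type $(j,c')$ with the least possible $c'\ge c$. If it is not placed in this way, reject it.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

To see where the rate comes from, consider one class with $m$ cells. Rounding loses about $n/m$ bins and leaves an imbalance of about $\log n$ in a typical cell. A round brings $B/m$ items per cell, so we can afford $m\approx B/\log n$, and the loss is $n\log n/B$. With this choice, however, a constant fraction of the cells may have more tokens than slots. Leaving the excess in separate bins could cost order $B$. The leader slots remove this cost, provided that the excess is evenly spread.

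\section{Analysis of the Rounding Dynamic}\label{sec:round}

In this section we study one copy of the rounding rule. Define
$$e_c(t)=\#\{u\le t:Y_u=c\}-\frac tm,\qquad \Delta(t)=\max_c\Big|\sum_{c'\le c}e_{c'}(t)\Big|.$$
We use two martingale inequalities \citep{Burk}. For martingale differences $\eta_v$ and fixed $p\ge2$, we have $\|\sum\eta_v\|_p^2\lesssim\sum\|\eta_v\|_p^2$. If also $|\eta_v|\le2$ and the conditional variances sum to at most $\sigma^2$, then the largest absolute partial sum has $L^p$ norm $O(\sigma+1)$.

\subsection{Moments of the Imbalance}

The restoring force in \eqref{eq:drift} is random and can be weak. The next lemma shows that a negative moment bound is enough.

\begin{lemma}\label{lem:walk}
Let $d(0)=0,d(1),\dots$ be an adapted process with steps in $\{-1,0,1\}$, and let $0<\beta\le4$ and $s\ge1$. Suppose that, given the past, step $v$ is nonzero with probability at most $\beta$. Suppose also that when $d(v-1)\ne0$, its conditional mean points toward zero and has magnitude at least $\beta Z_v/s$, where $Z_v>0$ is predictable and $\E Z_v^{-16}\lesssim1$. Then $\|d(t)\|_6\lesssim s$ for every $t$.
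\end{lemma}
\begin{proof}
Let $\eta_v$ be $(d(v)-d(v-1))\sgn d(v-1)$ minus its conditional mean. By considering the last visit to zero,
$$|d(t)|\le1+\max_{0\le w\le t}\ \sum_{t-w<v\le t}(\eta_v-\beta Z_v/s).$$
Put $w_r=2^r\lceil s^2/\beta\rceil$, and let $H_r$ be the maximum of $|\sum_{t-w<v\le t}\eta_v|$ over $w\le\min\{w_r,t\}$. Then $\|H_r\|_{28}\lesssim2^{r/2}s$. For $r\ge1$ with $w_{r-1}<t$, let $\bar Z_r$ be the average of the last $w_{r-1}$ variables $Z_v$. By convexity, $\E\bar Z_r^{-16}\lesssim1$.

For $w\le w_0$ the sum above is at most $H_0$. For $w_{r-1}<w\le w_r$ it is at most $H_r-2^{r-1}s\bar Z_r$. Using $(x-y)_+^6\le x^{14}/y^8$ and the Cauchy--Schwarz inequality,
$$\E(H_r-2^{r-1}s\bar Z_r)_+^6\lesssim(2^{r/2}s)^{14}(2^rs)^{-8}=2^{-r}s^6.$$
Summing over $r$ proves the lemma.
\end{proof}

Let $k_0=\lceil2\log_2L\rceil<L$, and call the dyadic intervals of level $k_0$ \emph{blocks}. Let $\G$ be the $\sigma$-field generated by the blocks containing $Y_1,Y_2,\dots$.

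\begin{proposition}\label{prop:mom}
There is a decomposition $e_c=e_c'+e_c''$ such that, for all $c$ and $t$,
$$\E[e_c'(t)^6\mid\G]\lesssim L^6,\qquad \E[e''_c(t)^6]\lesssim L^3.$$
Given $\G$, the families $(e'_c(t))_{c\in J,\,t\ge0}$ are independent over the blocks $J$. Moreover, $\E\Delta(t)\lesssim m$.
\end{proposition}
\begin{proof}
Put $s_k=4m2^{-k}/\varepsilon_k$. The values of $z_t$ at the endpoints of a dyadic interval $I$ depend only on the variables $d_{I'}(t-1)$ with $I'\supsetneq I$.

\emph{Levels below $k_0$.} We have $\sum_{k<k_0}\varepsilon_k\lesssim1$. So \eqref{eq:z} gives $z_t\ge\prod_{k<k_0}(1-\varepsilon_k)\gtrsim1$ at all endpoints of blocks, with certainty. For $I$ of level $k<k_0$, Lemma \ref{lem:walk} with $\beta=4|I|$ applies by \eqref{eq:mass} and \eqref{eq:drift}. It gives $\|d_I(t)\|_6\lesssim s_k$.

\emph{Conditioning on $\G$.} If $J_t$ is the block of $Y_t$, the probability of a finite trajectory factors as
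$$\prod_tG_t(J_t)\cdot\prod_J\ \prod_{t:J_t=J}\frac{G_t(\text{cell }Y_t)}{G_t(J)}.$$
The first product depends only on the sequence of blocks. The factor of $J$ depends only on that sequence and on the outputs inside $J$. Hence, given $\G$, the blocks evolve independently, and each visit to $J$ selects a cell with law $G_t(\cdot)/G_t(J)$. In the next two steps all laws are conditional on $\G$.

\emph{Symmetry and negative moments.} Let $I\subset J$ have level $k\ge k_0$. The variable $d_I$ and the variables of the ancestors of $I$ form a time-inhomogeneous Markov chain. The chain starts at zero, and its transitions are invariant under changing the sign of $d_I$ alone. Thus $d_I(t)$ is symmetric given the ancestors' values at time $t$.

The midpoint value in \eqref{eq:z} is $\bar z(1+\varepsilon\sgn d_I(t-1))$, where $\bar z$ and $\varepsilon\in[0,\varepsilon_k]$ are determined by the ancestors. By symmetry and convexity,
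$$\E\Big[z_t\Big(\frac{a+b}2\Big)^{-16}\Bigm|\G\Big]\le(1+C\varepsilon_k^2)\,\E\Big[\frac{z_t(a)^{-16}+z_t(b)^{-16}}2\Bigm|\G\Big].$$
Since $\sum_k\varepsilon_k^2\lesssim1$, induction from level $k_0$ gives $\E[Z_I(t)^{-16}\mid\G]\lesssim1$.

\emph{Levels from $k_0$ on.} Observe $d_I$ at the visits to $J$, whose times are $\G$-measurable. By \eqref{eq:mass}, $|J|/2\le G_t(J)\le2|J|$. So a step is nonzero with probability at most $\beta=4|I|/|J|$, and its inward drift is at least $\varepsilon_kZ_I(t)/(m|J|)=\beta Z_I(t)/s_k$. Lemma \ref{lem:walk} gives $\E[d_I(t)^6\mid\G]\lesssim s_k^6$.

\emph{Summing the levels.} Let $I_k$ be the interval of level $k$ containing cell $c$. Comparing the average count per cell in $I_{k+1}$ and in $I_k$ gives
\begin{equation}\label{eq:haar}
e_c(t)=\sum_{k<L}\pm\frac{2^k}md_{I_k}(t),
\end{equation}
where the sign is positive when $I_{k+1}$ is the left half of $I_k$. Let $e_c''$ collect the terms with $k<k_0$, and $e'_c$ the others. Term $k$ has $L^6$ norm $O(1/\varepsilon_k)$, so $\|e''_c(t)\|_6\lesssim\sum_{k<k_0}2^{k/4}\lesssim\sqrt L$. Given $\G$, the terms of $e_c'(t)$ are martingale differences in $k$, by the symmetry above, and each has conditional $L^6$ norm $O(\sqrt L)$. Their sum therefore has conditional $L^6$ norm $O(L)$.

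Finally, when \eqref{eq:haar} is summed over a prefix of the cells, at most one interval of each level contributes. Hence
\[\E\Delta(t)\le\sum_k\E\max_{|I|=2^{-k}}|d_I(t)|\lesssim\sum_k2^{k/6}s_k\lesssim m\sum_k2^{-7k/12}\lesssim m.\qedhere\]
\end{proof}

\subsection{The Waiting Items Are Evenly Spread}

In the next proposition, $\bar Q_c$ will bound the number of waiting tokens in cell $c$, and $W$ the backlog during the closing scan. The point is that the bound on $W$ is smaller by a factor of $L$ than the bound on the total number waiting.

\begin{proposition}\label{prop:queue}
There is a universal constant $A\ge1$ with the following property. Let $0<\theta\le1$, $h\ge AL/\sqrt\theta$ and $\ell=\theta h$. For deterministic times $t_0,\dots,t_r$, put
$$\bar Q_c=\max_{0\le i\le r}\big(e_c(t_i)-h-i\ell\big)_+,\qquad W=\max_{\mathcal I}\sum_{c\in\mathcal I}(\bar Q_c-\ell),$$
where $\mathcal I$ ranges over all runs of consecutive cells, including the empty one. Then
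$$\E\sum_c\bar Q_c\lesssim m\ell\qquad\text{and}\qquad\E W\lesssim m\ell/L.$$
\end{proposition}
\begin{proof}
Let $Q_c'=\max_i(e'_c(t_i)-(h+i\ell)/2)_+$, and define $Q''_c$ in the same way from $e''_c$. Then $\bar Q_c\le Q_c'+Q_c''$. We have $(x-y)_+^2\le x^6/y^4$ for $y>0$, and $\sum_{i\ge0}(h+i\ell)^{-4}\lesssim1/(\theta h^4)$. Proposition \ref{prop:mom} thus gives
$$\E[(Q'_c)^2\mid\G]\le\frac{CL^6}{\theta h^4}=\ell^2\frac{CL^6}{\theta^3h^6}\le\frac{C}{A^6}\ell^2\le\ell^2$$
for $A$ large enough. Likewise $\E(Q_c'')^2\lesssim\ell^2/L^3$. The first claim follows, and so does $\E\sum_cQ_c''\lesssim m\ell/L$.

For a block $J$, put $Q_J'=\sum_{c\in J}Q'_c$. Given $\G$, these variables are independent, and
$$\E[Q_J'\mid\G]\le m\ell2^{-k_0},\qquad\sum_J\E[(Q_J')^2\mid\G]\le(m\ell)^22^{-k_0}\le(m\ell/L)^2.$$
A run of cells consists of a run $\mathcal J$ of whole blocks and at most two partial blocks. Each block has $m2^{-k_0}$ cells, so
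$$W\le\sum_cQ''_c+2\max_JQ'_J+\max_{\mathcal J}\sum_{J\in\mathcal J}\big(Q_J'-\E[Q_J'\mid\G]\big).$$
The second term is at most $2(\sum_J(Q_J')^2)^{1/2}$, and so has expectation $O(m\ell/L)$. The third has expectation $O(m\ell/L)$ by Doob's $L^2$ inequality, applied conditionally on $\G$.
\end{proof}

\section{Regret Analysis}\label{sec:regret}

\subsection{The Cost of One Phase}

Call a phase \emph{complete} if its closing stage is finished. Whether a phase is complete, and how many items it packs, depend only on $T$ and $D$.

\begin{proposition}\label{prop:phase}
If phase $n$ is complete and packs $\tau$ items, the expected number of bins it uses is at most
$$\frac\tau n\E[\OPT_f(\X_n)]+C\,\frac{n\log n}B.$$
For an incomplete phase, the same bound holds with an additional term $CB$.
\end{proposition}
\begin{proof}
Let $r$ be the number of finished rounds. For the copy $Y^j$, write $e_{j,c}$ for its imbalances and $\Delta_j$ for $\Delta(rB)$. Let $\bar Q_{j,c}$ and $W_j$ be given by Proposition \ref{prop:queue} with $\theta_j$, $h_j$ and $t_i=(r-i)B$. Put
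$$\Lambda=\max_{t\le n}\ \sup_{0\le x\le1}\big|\#\{u\le t:U_u\le x\}-tx\big|.$$
All of these depend only on the labels. The Dvoretzky--Kiefer--Wolfowitz and Doob inequalities give $\E\Lambda\lesssim\sqrt n$. Since $m_j\ell_j=\theta_jB$, Section \ref{sec:round} and \eqref{eq:par} give
\begin{equation}\label{eq:err}
\sum_j\E\Delta_j\lesssim\sqrt n,\qquad\sum_j\E W_j\lesssim\sqrt n,\qquad\sum_{j,c}\E\bar Q_{j,c}\lesssim B,\qquad M\lesssim\sqrt n.
\end{equation}
The estimates in Steps 1--4 hold for every realization.

\emph{Step 1: rejections during the rounds.} An unflagged item with label at most $\alpha_j$ has size at most $2^{-j}$. In particular, those with label at most $\alpha_{j_*}$ have total size at most $\sqrt n$. For $j<j_*$, the labels of class $j$ without a type lie in at most two intervals of total length at most $3/m_j$. There are at most $3n/m_j+4\Lambda$ such labels in the whole phase.

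Let $b$ be the right endpoint of the last type of class $j$. By \eqref{eq:up}, an unflagged item with a type of class $j$ is rejected in a round only if $U_t\le b<Y^j_t/m_j$. Among the times $t\le rB$, the number of these events is
$$\#\{U_t\le b\}-\#\{Y_t^j/m_j\le b\}+\#\{Y^j_t/m_j\le b<U_t\}\le\Lambda+\Delta_j+(n/m_j+\Lambda),$$
because the last event forces $U_t>1-1/m_j$.

\emph{Step 2: waiting tokens.} Let $k_{j,c}$ be the number of patterns in use whose leader has type $(j,c)$, so that $\sum_{j,c}k_{j,c}\le2M$. The first $i$ batches contain at least $ih_j$ slots of this type. Any $i$ consecutive batches contain at least $i\ell_j-k_{j,c}$ leaders of this type. Let $Q_{j,c}$ be the number of its tokens waiting at the end of round $r$. We claim that
\begin{equation}\label{eq:Q}
Q_{j,c}\le\bar Q_{j,c}+k_{j,c}.
\end{equation}
Suppose $Q_{j,c}>0$, and let $r-i$ be the last round in which a token of this type began to wait. At the end of that round, all slots of this type in the first $r-i+1$ batches were occupied. So at most $e_{j,c}((r-i)B)-h_j$ tokens were waiting. Every leader of this type in the next $i$ batches adopted one of them, which proves \eqref{eq:Q}.

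\emph{Step 3: the closing scan.} In Steps 3 and 4 the phase is complete. Fix a class $j$, whose types are the cells $c_1,\dots,c_2$. Let $a_c\ge\ell_j-k_{j,c}$ be the number of leaders of type $(j,c)$ in the last batch. Let $b_c$ be the number of tokens from cells up to $c$ that still wait after cell $c$ is scanned. Then $b_{c_1-1}=0$ and $b_c=(b_{c-1}+Q_{j,c}-a_c)_+$. Unrolling this recursion and using \eqref{eq:Q},
$$b_c\le W_j^*:=W_j+2\sum_{c'}k_{j,c'}\qquad\text{for every }c.$$
In particular, at most $W_j^*$ tokens of class $j$ are never adopted.

Just before the scan, $r+2$ batches have been released and $rh_j+e_{j,c}(rB)-Q_{j,c}$ slots of type $(j,c)$ are occupied. So at least $2h_j-e_{j,c}(rB)+Q_{j,c}$ are vacant. In the cells above $c$, the scan fills at most $b_c+\sum_{c'>c}Q_{j,c'}$ slots. Hence, for $c_1-1\le c\le c_2$, the number of vacancies above $c$ after the scan is at least
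\begin{equation}\label{eq:vac}
2h_j(c_2-c)-2\Delta_j-W_j^*.
\end{equation}

\emph{Step 4: the last $2B$ items.} Consider those among them that are unflagged and have a type of class $j$. Let $c$ be the highest cell of the class with a vacancy at the end, or $c_1-1$ if there is none. No item from a cell up to $c$ was rejected or placed above $c$, and all slots above $c$ are filled. So the number of rejections equals the number of these items above $c$ minus the number of vacancies above $c$ after the scan. The former number is at most $2h_j(c_2-c)+4\Lambda$. By \eqref{eq:vac}, there are at most $4\Lambda+2\Delta_j+W_j^*$ rejections.

\emph{Step 5: counting bins.} By Steps 1 and 4, the total size of the rejected items is at most
$$\#\{\text{flagged items}\}+\sqrt n+C\sum_j2^{-j}\big(n/m_j+\Lambda+\Delta_j+W_j^*\big).$$
Its expectation is $O(n\log n/B)$ by Lemma \ref{lem:label}, \eqref{eq:par} and \eqref{eq:err}. In a complete phase $\tau=(r+2)B$, so the released batches contain at most $\frac\tau n\OPT_f(\X_n)+2M$ bins. The tokens that are never adopted occupy at most $\sum_jW_j+4M$ more. This proves the first claim.

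In an incomplete phase, count the bins at time $rB$ and add one for each of the fewer than $2B$ later items. The first $r+1$ batches contain at most $\frac\tau n\OPT_f(\X_n)+B+2M$ bins. The expected number of waiting tokens is $O(B)$ by \eqref{eq:err} and \eqref{eq:Q}, and Step 1 bounds the rejections.
\end{proof}

\subsection{The Upper Bound}

\begin{theorem}[Upper bound for both models]\label{thm:upper}
For every $D\ge0$, every $T\ge2$ and every exchangeable sequence $X_1,\dots,X_T$, Algorithm \ref{alg} with notice $D$ satisfies
$$\E[\Reg(\X_T)]\lesssim\sqrt T+\frac{T\log T}{D+\sqrt{T\log T}}.$$
\end{theorem}
\begin{proof}
Put $\mu=\E[\OPT_f(\X_T)]/T$. Lemma \ref{lem:sub} gives $\E[\OPT_f(\X_n)]\le n\mu+C\sqrt n$, and \eqref{eq:B} gives $n\log n/B\lesssim R(n,D)$.

After the notice, at most $3B$ items are needed to complete the current phase. So a phase can be incomplete only if $D<3B$. By \eqref{eq:B} this forces $D<\sqrt{n\log n}$, and then $B\le\sqrt{n\log n}\lesssim R(n,D)$. In all cases, a phase that packs $\tau$ items uses at most $\tau\mu+CR(n,D)$ bins in expectation.

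Suppose that $\tau$ items remain after the last phase. They form a uniformly random subset of $\X_T$ in random order. By Proposition \ref{prop:known}(a),(b) and Lemma \ref{lem:sub}, they use at most $\tau\mu+C\sqrt\tau$ bins in expectation.

The ratio $R(n,D)/\sqrt n$ is nondecreasing in $n$, so the sum of $R(n,D)$ over the phases is $O(R(T,D))$. The expected total is therefore at most $T\mu+CR(T,D)$, and $T\mu\le\E[\OPT(\X_T)]$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

An algorithm that may be given notice at any time cannot keep many more than $D$ unfinished bins. We show that having few unfinished bins forces poor pairings, whose waste is permanent.

\subsection{A Matching Inequality}

We need the lower bound of \cite{AKT} with zero boundary values. The proof follows \cite{AST} and \cite{BL}, and we include it for completeness. It uses Lusin approximation \citep[Lemma 5.1]{AST}: for a smooth function $f$ on a flat two-dimensional torus and $\lambda>0$, there is a $\lambda$-Lipschitz function $\varphi$ with $|\{\varphi\ne f\}|\lesssim\lambda^{-4}\int|\nabla f|^4$.

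\begin{lemma}\label{lem:akt}
Let $y_1,\dots,y_n$ and $\sigma_1,\dots,\sigma_n$ be independent, with $y_t$ uniform on $[0,1]$, $\prob(\sigma_t=1)=\prob(\sigma_t=-1)=p/2$, and $\sigma_t=0$ otherwise. If $\nu=pn$ exceeds a universal constant, then
$$\E\sup_\varphi\sum_t\sigma_t\varphi(t/n,y_t)\gtrsim\sqrt{\nu\log\nu},$$
where $\varphi$ ranges over the $1$-Lipschitz functions on $[0,1]^2$ that vanish on the boundary.
\end{lemma}
\begin{proof}
Let $q=\lfloor\sqrt\nu\rfloor$. For $1\le k,l<q$, put $g_{kl}(x,y)=2\sin(\pi kx)\sin(\pi ly)$ and $a_{kl}=(1-k/q)(1-l/q)$, and define
$$\xi_{kl}=\sum_t\sigma_tg_{kl}(t/n,y_t),\qquad f=\sum_{k,l}\frac{a_{kl}\,\xi_{kl}}{\pi^2(k^2+l^2)}\,g_{kl}.$$
By discrete and continuous orthogonality of sines, the $\xi_{kl}$ are uncorrelated with variance $\nu$. With integrals taken over $[0,1]^2$, it follows that $\E\int|\nabla f|^2\asymp\nu\log\nu$, and that $\E|\nabla f|^2\lesssim\nu\log\nu$ at every point. At a fixed point, $\nabla f$ is a sum over $t$ of independent centered vectors, each of norm $O(\sum_{k,l}(k^2+l^2)^{-1/2})=O(q)$. Hence
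$$\E|\nabla f|^4\lesssim(\nu\log\nu)^2+q^2\nu\log\nu\lesssim(\nu\log\nu)^2.$$

Apply Lusin approximation on $(\mathbb R/2\mathbb Z)^2$. Since $f$ is odd in each variable, we may antisymmetrize $\varphi$ in each variable, which enlarges $\{\varphi\ne f\}$ by a factor of at most four. The Fej\'er mean $\varphi^*=\sum a_{kl}(\int\varphi g_{kl})g_{kl}$ is an average of translates of $\varphi$. It is therefore $\lambda$-Lipschitz, and it vanishes on the boundary of the square. Integration by parts and H\"older's inequality give
\begin{align*}
\sum_t\sigma_t\varphi^*(t/n,y_t)=\int\nabla\varphi\cdot\nabla f
&\ge\int|\nabla f|^2-\int_{\{\varphi\ne f\}}\big(|\nabla f|^2+\lambda|\nabla f|\big)\\
&\ge\int|\nabla f|^2-\frac C{\lambda^2}\int|\nabla f|^4.
\end{align*}
Take $\lambda$ to be a large multiple of $\sqrt{\nu\log\nu}$, divide by $\lambda$, and take expectations.
\end{proof}

\subsection{Unfinished Bins and Permanent Waste}

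Let the sizes be i.i.d.\ uniform on $[0,1]$, and call an item \emph{medium} if its size lies in $[0.4,0.6]$. After $t$ items, let $O_t$ be the number of bins with exactly one medium item. Let $V_t$ be the sum of $1-x-x'$ over the bins with two medium items $x,x'$. Then $V_t$ is nondecreasing, and $O_t$ changes by at most one per step.

Give an item of size $x$ the weight $0$ if $x<0.4$, the weight $x$ if it is medium, and the weight $1$ if $x>0.6$. Every bin has weight at most one, and the mean weight of an item is $1/2$. So after $T$ items the number of bins exceeds the total weight by at least $V_T+0.4\,O_T$. Since $\E[\OPT(\X_T)]\le T/2+C\sqrt T$ \citep{Lueker}, we obtain
\begin{equation}\label{eq:waste}
\E V_T+0.4\,\E O_T\le\E[\Reg(\X_T)]+C\sqrt T.
\end{equation}

\begin{proposition}\label{prop:trade}
Let $S$ be sufficiently large, $n=\lfloor S/2\rfloor$ and $1\le\Pi\le S^{2/3}$. If an online algorithm has $\E O_t\le\Pi$ for all $S\le t<S+n$, then
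$$\E V_{S+n}\gtrsim\frac{S\log S}{\Pi+\sqrt{S\log S}}.$$
\end{proposition}
\begin{proof}
For a medium item put $\sigma_t=\sgn(X_t-\frac12)$ and $y_t=10|X_t-\frac12|$. For any other item put $\sigma_t=0$ and draw $y_t$ uniformly. Let $K\le\sqrt n$ be a positive integer, and let $\varphi_0,\dots,\varphi_{K-1}$ be functions as in Lemma \ref{lem:akt}. Define
$$\psi(t,y)=\frac1K\varphi_i\Big(\frac{t-S}n,\ Ky-i\Big)\qquad\text{for }S\le t\le S+n,\quad\frac iK\le y\le\frac{i+1}K,$$
and $\psi(t,y)=0$ for $t<S$. Then $\psi$ is $1$-Lipschitz in $y$ and $1/(Kn)$-Lipschitz in $t$. It vanishes at $y=0$ and at $t=S+n$.

Suppose medium items $t<t'\le S+n$ share a bin. Almost surely, either their signs are opposite and $|y_t-y_{t'}|=10(1-X_t-X_{t'})$, or both signs are negative and $y_t+y_{t'}=10(1-X_t-X_{t'})$. In both cases
$$\sigma_t\psi(t,y_t)+\sigma_{t'}\psi(t',y_{t'})\le10(1-X_t-X_{t'})+|\psi(t,y_t)-\psi(t',y_t)|.$$
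A medium item that is unpaired at time $S+n$ contributes at most $|\psi(t,y_t)-\psi(S+n,y_t)|$. Each of these differences is at most $1/(Kn)$ times the number of times in $[S,S+n)$ at which item $t$ is the only medium item in its bin. Therefore
$$\sum_{t\le S+n}\sigma_t\psi(t,y_t)\le10V_{S+n}+\frac1{Kn}\sum_{S\le t<S+n}O_t.$$

Take the supremum over each $\varphi_i$, and apply Lemma \ref{lem:akt} to each of the $K$ strips with $p=1/(5K)$. This yields
$$\sqrt{\frac{n\log n}K}\lesssim\E V_{S+n}+\frac\Pi K.$$
Choose $K=\lceil C_1\Pi^2/(n\log n)\rceil$, which is at most $\sqrt n$ for large $S$. Then $\Pi/K\le\sqrt{n\log n/(C_1K)}$. For a large constant $C_1$, this term is absorbed into the left-hand side, and the claim follows.
\end{proof}

Because of the error term in \eqref{eq:waste}, the term $\sqrt T$ needs a separate example.

\begin{proposition}\label{prop:root}
For every sufficiently large $T$, there is a distribution under which every online algorithm has $\E[\Reg(\X_T)]\gtrsim\sqrt T$, even if it knows $T$ and the distribution.
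\end{proposition}
\begin{proof}
Let the size be $1/3$ with probability $T^{-1/2}$, and otherwise $3/5$ or $2/5$ with equal probability. Let $a$ and $b$ count the items of size $3/5$ and $2/5$. Let $g_1$ and $g_2$ count the items of size $1/3$ up to and after time $t_0=\lfloor0.9T\rfloor$. Let $H$ be the number of bins with at least two items of size $1/3$ at time $t_0$. Such bins cannot hold the other sizes.

If $a\ge b+g_1+g_2$, then $\OPT=a$ and the regret is at least $H$.

If $a\le b$, give the three sizes $3/5,2/5,1/3$ the weights $1/2,1/2,1/3$. Then $\OPT$ is at most the total weight plus two. Every bin has weight at most one, and a bin with one or two items of size $1/3$ falls short by at least $1/6$ for each of them. At most $H+g_2$ bins end with three such items. So the regret is at least $(g_1-2g_2-3H)/6-2$.

With probability bounded away from zero, $0.8\sqrt T\le g_1\le\sqrt T$ and the counts of $3/5$ and $2/5$ at time $t_0$ differ by at most $\sqrt T$. Condition on any such history. By the central limit theorem and the law of large numbers, each of the two cases occurs together with $g_2\le0.15\sqrt T$ with probability bounded away from zero. The regret is always nonnegative, and $\max\{H,(\sqrt T/2-3H)/6-2\}\gtrsim\sqrt T$.
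\end{proof}

\begin{theorem}[Lower bound for both models]\label{thm:lower}
Let $S$ be sufficiently large and $D\ge0$. For every algorithm with notice $D$, there are a horizon $T\in[S,2S]$ and a distribution $F$ such that i.i.d.\ sizes from $F$ give
$$\E[\Reg(\X_T)]\gtrsim R(T,D).$$
This holds even if the algorithm knows $S$ and $F$. The same bound holds for some set of $T$ items under the random permutation model.
\end{theorem}
\begin{proof}
For $T\in[S,2S]$ we have $R(T,D)\asymp R(S,D)$. Let $R^*$ be the supremum of the expected regret over these $T$ and all $F$. Proposition \ref{prop:root} gives $R^*\gtrsim\sqrt S$. We may thus assume $D\le\sqrt S\log S$ and $R^*\le\sqrt{S\log S}$.

Run the algorithm on uniform sizes without giving notice. For $S\le t\le S+\lfloor S/2\rfloor$, its first $t$ decisions are the same as under the horizon $t+D\le2S$. In the remaining $D$ steps, $V$ cannot decrease and $O$ can decrease by at most $D$. So \eqref{eq:waste} gives $\E V_t\lesssim R^*$ and $\E O_t\le D+CR^*$. Proposition \ref{prop:trade} now yields
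$$R^*\gtrsim\frac{S\log S}{D+\sqrt{S\log S}}.$$
For the random permutation model, condition on the unordered collection of sizes.
\end{proof}

\section{Extensions and Discussions}\label{sec:disc}

Algorithm \ref{alg} uses the exact number of remaining items only after its last phase is closed. This suggests a weaker kind of information. A \emph{last call} is a single signal, sent at a time fixed independently of the items, that carries no number.

\begin{corollary}\label{cor:call}
There is an algorithm, taking no parameters, with the following guarantees for exchangeable input. If the last call is sent when between $\sqrt T\log T$ and $T/\log T$ items remain, its expected regret is $O(\sqrt T)$. If the call is sent at any other time, or never, its expected regret is $O(\sqrt T\log T)$.

Conversely, every algorithm with the first guarantee has, for every large $S$, expected regret $\Omega(\sqrt T\log T)$ on uniform sizes at some horizon $T\in[S,2S]$ when no call is sent.
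\end{corollary}
\begin{proof}
Run Algorithm \ref{alg} with $D=\infty$ in \eqref{eq:B}, and treat the call as the notice. Pack the $\tau$ items left after the last phase by a fresh copy of Algorithm \ref{alg} with $D=0$. As in the proof of Theorem \ref{thm:upper}, the complete phases contribute $O(\sqrt T)$ to the regret, an incomplete phase contributes $O(\sqrt T\log T)$, and the fresh copy contributes $O(\sqrt{\tau\log T})$. If the call is sent in the stated range, all phases are complete and $\tau\le T/\log T$.

For the converse, let $t_1=S+\lfloor S/2\rfloor$. A call after item $t_1$, followed by $\lceil S^{2/3}\rceil$ more items, is in the stated range. So \eqref{eq:waste} gives $\E V_{t_1}\lesssim\sqrt S$ for the run without a call. Proposition \ref{prop:trade} then forces $\E O_t\gtrsim\sqrt S\log S$ for some $t\in[S,t_1)$. Apply \eqref{eq:waste} with $T=t$.
\end{proof}

The algorithm does not need an exact offline solver. In Lemma \ref{lem:lp}, a fractional packing within an additive one of $\OPT_f(\X_n)$ suffices and costs at most one more bin per phase. Such a packing can be found in polynomial time \citep{KK}, and its patterns can then be reduced to a basic solution. Proposition \ref{prop:known}(b) also holds with a polynomial-time oracle \citep[Theorem 4]{LL}.

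We have not optimized the constants, and the algorithm is meant to identify the rate. Two questions remain open. The first is whether a simple rule, such as re-solving an LP at every step, attains the same rate. The second is how much notice a given distribution requires. For uniform sizes, \eqref{eq:waste} and Proposition \ref{prop:trade} show that $O(\sqrt T)$ regret already needs a notice of order $\sqrt T\log T$, but distributions with small support may need much less.

\end{document}
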